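# Keep Every Arm in the Duel: Optimal Hypothesis Selection under Local Privacy Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study hypothesis selection under $\varepsilon$-local differential privacy. A learner knows $K$ candidate distributions and questions users who each hold one sample from an unknown distribution $p$. With probability $1-\beta$, it must return a candidate within total variation distance $C\cdot\mathrm{OPT}+\alpha$ of $p$, where $\mathrm{OPT}$ is the distance of the best candidate. Without privacy, the best possible factor is $C=3$. The best known private protocol with $O(K)$ users has $C=9$ and takes $O(\log\log K)$ rounds.

By treating the problem as a constrained dueling bandit, we obtain $C=3$ with
$$\Theta\left(\frac{K\log(1/\beta)}{\alpha^2\min\{\varepsilon,\varepsilon^2\}}+\frac{\log(K/\beta)}{\alpha^2}\right)$$
users. We prove that this is optimal in all four parameters, even among fully interactive protocols. The same protocol attains the optimal factor $2$ when it may output any distribution. Finally, for fixed $\alpha,\beta,\varepsilon$, we show that $\Theta(\log^*K)$ rounds are necessary and sufficient to attain these factors with $O(K)$ users.

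## 1 Introduction

In hypothesis selection, a learner receives samples from an unknown distribution and must find a nearly closest member of a list of $K$ candidates (Yatracos, 1985; Devroye and Lugosi, 2001). It is the last step of many density estimation methods. The basic tool is the Scheffé test, a duel in which two candidates predict the probability of the set where they disagree most. Running every duel on one sample of size $O(\log K/\alpha^2)$ gives error $3\,\mathrm{OPT}+\alpha$. The factor $3$ is optimal, and it drops to $2$ if the output may lie outside the list (Bousquet et al., 2019).

Under local privacy, samples can no longer be reused freely, because each duel spends part of a user's privacy budget. Gopi et al. (2020) showed that $\Omega(K)$ users are needed and obtained factor $27$ with $O(K\log K\log\log K)$ users. Pour et al. (2024) obtained factor $9$ with $O(K\log^2(1/\beta))$ users and $O(\log\log K)$ rounds. This leaves three questions open:

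- Can a linear number of users achieve the optimal factor?
- What is the exact sample complexity?
- How many rounds does a linear number of users require?

**Informal Problem Setup:** We view the candidates as arms. In each round the learner builds a challenger distribution, draws some arms, and asks new users to judge private duels between the challenger and those arms. Each arm also defines a resource. A challenger consumes its distance to that arm, and the budget is the unknown distance from $p$ to that arm. The learner must keep its average consumption within the budget of the best arm, whose identity it does not know.

### 1.1 Our Contributions

The private protocols above are elimination tournaments. A stage that eliminates the best candidate may keep only a $3$-approximation to it, and these losses multiply across stages.

Deb and Saha (2023) met a related obstacle in dueling bandits with resource constraints, where an eliminated arm may be the reference needed to score the others. They keep all arms and run a primal–dual method on a Lagrangian estimated from single importance-weighted duels. Our first algorithm also uses importance-weighted duels and has a similar primal–dual form.

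1. **Formulation:** We express the task as a dueling problem with $K$ constraints and unknown budgets (Section 3).

2. **Lower Bounds:** We prove the sample lower bound in the abstract. We also show that $R$ rounds require $\Omega(K\log^{(R)}K)$ users, where $\log^{(R)}$ is the $R$-fold logarithm (Section 4).

3. **Algorithms and Upper Bounds:** One algorithm matches the sample lower bound in all parameters. For fixed $\alpha,\beta,\varepsilon$, a second uses $O(K\log^{(r)}K)$ users and $O(r)$ rounds for any $r$. Both attain the optimal factors (Section 5).

The table compares the upper bounds for $\varepsilon\le1$, omitting constants.

| | Factor | Users | Rounds |
|---|---|---|---|
| Gopi et al. (2020), fixed $\beta$ | 27 | $K\log K\log\log K/(\alpha\varepsilon)^2$ | $\log\log K$ |
| Pour et al. (2024) | 9 | $K\log^2(1/\beta)/(\alpha\varepsilon)^2$ | $\log\log K$ |
| Theorem 5.1 | **3** | $K\log(1/\beta)/(\alpha\varepsilon)^2$ | $\log K/(\alpha\varepsilon)^2$ |
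| Theorem 5.2, fixed $\alpha,\beta,\varepsilon$ | **3** | $K$ | $\log^*K$ |

## 2 Related Works

**Hypothesis Selection:** With sample size independent of the domain, no factor below $3$ is possible for proper learners (Bousquet et al., 2019), and none below $2$ for improper learners (Chan et al., 2014). Bousquet et al. (2019) attain $2$ by finding a distribution that is about as close to every candidate as $p$ is. Our constraints, and the use of duality to produce tests for them, come from that paper. Bousquet et al. (2021) made its sample complexity nearly optimal.

Aliakbarpour et al. (2024) and Aamand et al. (2025) attain factor $3$ in time nearly linear in $K$. Answering the queries of these non-private algorithms one at a time with fresh users costs extra factors of $\log K$, and of $1/\alpha$ or $1/\beta$. Zou (2026) combines weighted medians with multiplicative weights for hypothesis selection. Our challenger is a pointwise weighted quantile, and we claim no novelty for that pairing.

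**Locally Private Selection:** The lower bounds in Gopi et al. (2020) are $\Omega(K)$ with interaction, based on Duchi and Rogers (2019), and $\Omega(K\log K)$ without it, based on Ullman (2018). We use the same kind of instance, a single biased coordinate, which also appears in Shamir (2014). Our additions are the dependence on $\beta$ and on the number of rounds. For a fixed number $t$ of rounds, Gopi et al. (2020) use $\tilde O(K^{1+1/(2^t-1)})$ users. Kamath et al. (2025) improve the one-round bound to $\tilde O(K^{3/2})$.

**Constrained and Dueling Bandits:** Deb and Saha (2023) combine the importance-weighted duels of Saha et al. (2021) with the primal–dual approach to bandits with knapsacks (Badanidiyuru et al., 2013). Algorithm 1 resembles their design but does not rely on their theorems.

Our analysis uses the square-root regularizer (Audibert and Bubeck, 2009), its combination with entropy for delayed feedback (Zimmert and Seldin, 2020), and implicit exploration (Neu, 2015). The second algorithm uses the reweighting of Clarkson (1995), with the large multiplier of Assadi et al. (2019). Its screening schedule and the shape of our round lower bound follow the $\log^*$ results of Agarwal et al. (2017) for finding the best coin.

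## 3 Preliminaries

### 3.1 Existing Concepts from Hypothesis Selection

Let $q_1,\dots,q_K$, with $K\ge2$, be known densities with respect to a common measure on $\mathcal X$. Let $p$ be an arbitrary distribution on $\mathcal X$. A *test* is a measurable function $f:\mathcal X\to[0,1]$, and $p(f)$ is its mean under $p$. We write
$$\mathrm{TV}(p,q)=\sup_f\,\big(p(f)-q(f)\big),\qquad \mathrm{OPT}=\min_i\mathrm{TV}(p,q_i),$$
and fix a minimizer $i^*$.

**Definition 3.1 (Accuracy).** A learner is $(C,\alpha,\beta)$-*accurate* if, for every $p$, its output $\hat q$ satisfies $\mathrm{TV}(p,\hat q)\le C\cdot\mathrm{OPT}+\alpha$ with probability at least $1-\beta$. It is *proper* if $\hat q$ is always a candidate.

**Definition 3.2 (Local Privacy; Kasiviswanathan et al., 2011).** There are $n$ users holding independent samples from $p$. They exchange messages with the learner over countable alphabets. A user's messages depend only on that user's sample and coins and on the transcript so far. The learner's coins are public. The protocol is $\varepsilon$-*LDP* if, for every value of the public coins, changing one sample changes the probability of any transcript by a factor of at most $e^\varepsilon$.

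This definition allows full interaction, so a user may speak many times.

**Definition 3.3 (Rounds).** In an $R$-*round protocol*, each user speaks at most once. In each of $R$ rounds, the learner uses the transcript to choose a group of new users and their questions. The group answers simultaneously. At most $n$ users speak in total.

### 3.2 Our Problem Setup

**Constrained Duels.** A *challenger* is a density $m$. Playing it consumes $\mathrm{TV}(m,q_i)$ units of resource $i$, for each $i\in[K]$. The budget per round for that resource is the unknown number $B_i=\mathrm{TV}(p,q_i)$.

**Benchmark.** The distribution $p$ meets every budget. For multipliers $\lambda$ in the probability simplex $\Delta^K$, the Lagrangian of this feasibility problem is
$$\mathcal L(m,\lambda)=\sum_i\lambda(i)\big(\mathrm{TV}(m,q_i)-B_i\big).$$

**Objective.** We seek challengers whose average consumption of resource $i^*$ is at most $B_{i^*}+\alpha/2$.

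**Additional Notation.** Logarithms are natural, and $\bar\varepsilon=\min\{\varepsilon,\varepsilon^2\}$. Put $\log^{(0)}K=K$ and $\log^{(r)}K=\max\{1,\log(\log^{(r-1)}K)\}$. The least $r$ with $\log^{(r)}K=1$ is $\log^*K$. Hidden constants are absolute unless stated otherwise.

## 4 Lower Bounds

We begin with the limits on users and rounds. Both bounds hold for every factor $C$ and for improper learners, because the hard instances have $\mathrm{OPT}=0$. In this section $\alpha\le1/10$ and $\beta\le1/16$. Complete proofs are in Appendix A.

### 4.1 Lower Bound on the Number of Users

**Lemma 4.1.** *For every $K\ge2$, there are $K$ candidates for which every $(C,\alpha,\beta)$-accurate $\varepsilon$-LDP protocol has*
$$n=\Omega\left(\frac{K\log(1/\beta)}{\alpha^2\bar\varepsilon}+\frac{\log(K/\beta)}{\alpha^2}\right).$$

*Proof sketch.* Candidate $j$ biases coordinate $j$ of a uniform sign vector. Run the protocol on unbiased data. It must reject almost every candidate, and each rejection requires $\Omega(\log(1/\beta))$ information about that candidate's coordinate. One user supplies only $O(\alpha^2\bar\varepsilon)$ information about all coordinates together.

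### 4.2 Lower Bound on the Number of Rounds

**Lemma 4.2.** *For the same candidates, every $(C,\alpha,\beta)$-accurate $\varepsilon$-LDP protocol with $R$ rounds has*
$$n=\Omega\left(\frac{K\log^{(R)}K}{\alpha^2\bar\varepsilon}\right).$$

*Proof sketch.* After collecting $\sigma$ units of information about the true coordinate, the learner can favor it over a typical coordinate by a factor of about $e^\sigma$. The information therefore grows by at most one exponentiation per round. It must reach about $\log K$.

## 5 Algorithms and Error Bounds

Two steps connect the Lagrangian to quantities that users can report. The proofs for this section are in Appendices B and C.

**1. Best Challenger.** For given multipliers, the Lagrangian can be minimized without data.

**Lemma 5.1.** *For each $\lambda\in\Delta^K$ there are a density $m_\lambda\le\max_{i:\lambda(i)>0}q_i$, a test $\rho$ and a number $\theta$, none depending on $p$, such that the tests*
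$$f_{\lambda,i}=\mathbf 1\{q_i<m_\lambda\}+\rho\,\mathbf 1\{q_i=m_\lambda\},\qquad i\in[K],$$
*satisfy $\sum_i\lambda(i)f_{\lambda,i}(x)=\theta$ for every $x$. The density $m_\lambda$ minimizes $\mathcal L(\cdot,\lambda)$. Moreover, for every $i$,*
$$g_\lambda(i):=m_\lambda(f_{\lambda,i})-p(f_{\lambda,i})\ \ge\ \mathrm{TV}(m_\lambda,q_i)-B_i.$$

We call $g_\lambda(i)\in[-1,1]$ the *score* of arm $i$. It bounds the excess consumption of resource $i$, and it depends on $p$ through a single test.

**2. Averaging and Rounding.** A *plan* $\pi$ is a finitely supported distribution on $\Delta^K$. Put $m_\pi=\mathbb E_{\lambda\sim\pi}m_\lambda$ and $g_\pi=\mathbb E_{\lambda\sim\pi}g_\lambda$. Let $\hat q_\pi$ be a candidate closest to $m_\pi$.

**Lemma 5.2.** *If $g_\pi(i^*)\le\alpha/2$, then*
$$\mathrm{TV}(p,m_\pi)\le2\,\mathrm{OPT}+\alpha,\qquad \mathrm{TV}(p,\hat q_\pi)\le3\,\mathrm{OPT}+\alpha.$$

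**Private Duels.** Put
$$\varepsilon_0=\min\{\varepsilon,1\},\qquad \kappa=\tanh(\varepsilon_0/2),\qquad b=\max\{1,\lfloor\varepsilon\rfloor\}.$$
To judge the duel $(\lambda,i)$, a user with sample $X$ reports one bit
$$o\sim\mathrm{Ber}\Big(\tfrac12+\tfrac\kappa2\big(f_{\lambda,i}(X)-m_\lambda(f_{\lambda,i})\big)\Big).\tag{1}$$
Both outcomes have probability between $(1-\kappa)/2$ and $(1+\kappa)/2$, whose ratio is $e^{\varepsilon_0}$. A user can therefore judge $b$ duels with independent coins and stay within the budget $\varepsilon$. We also have $\kappa\ge\varepsilon_0/3$ and $b\kappa^2\ge\bar\varepsilon/18$.

### 5.1 Optimal Number of Users

> **Algorithm 1: Private Constrained Duels**
>
> **Input:** $R$ rounds, $u$ users per round, and $\eta_1,\eta_2,\gamma>0$. Let
> $$\Psi(\lambda)=-\frac2{\eta_1}\sum_i\sqrt{\lambda(i)}+\frac1{\eta_2}\sum_i\lambda(i)\log\lambda(i).$$
>
> For $r=1,\dots,R$:
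>
> 1. Set $\lambda_r=\arg\min_{\lambda\in\Delta^K}\big\{\Psi(\lambda)+\sum_{r'<r}\langle\lambda,\hat\ell_{r'}\rangle\big\}$.
> 2. Assign $b$ duels to each of $u$ new users. For each duel $t$, draw $I_t\sim\lambda_r$ independently and receive the outcome $o_t$ of $(\lambda_r,I_t)$.
> 3. For every arm $i$, set
> $$\hat\ell_r(i)=\sum_{t\text{ in round }r}\frac{o_t\,\mathbf 1\{I_t=i\}}{\lambda_r(i)+\gamma}.$$
>
> **Output:** $m_\pi$ and $\hat q_\pi$, where $\pi$ is uniform on $\lambda_1,\dots,\lambda_R$.

**Remark 5.1 (Where the Bandit Sits).** Deb and Saha (2023) observe every resource consumed by the played arms, so their bandit learner is the primal player. Here a duel reports on only one constraint, so the bandit learner controls the multipliers. It never needs to decide an individual duel reliably. Its estimates need a confidence bound only at $i^*$, which avoids a union bound over arms.

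**Theorem 5.1.** *Let $\varepsilon>0$, $\alpha\in(0,1)$ and $\beta\in(0,1/2]$. With the parameters in Appendix B, Algorithm 1 is $\varepsilon$-LDP and uses*
$$n=O\left(\frac{K\log(1/\beta)}{\alpha^2\bar\varepsilon}+\frac{\log(K/\beta)}{\alpha^2}\right)$$
*users in $O(\log K/(\alpha\varepsilon_0)^2)$ rounds. Its proper output is $(3,\alpha,\beta)$-accurate, and its improper output is $(2,\alpha,\beta)$-accurate.*

*Proof sketch.*

**Step 1:** We bound the regret on the estimates $\hat\ell_r$. The square-root term of $\Psi$ controls single duels. The entropy term controls repeated draws of one arm within a round.

**Step 2:** By Lemma 5.1, each $o_t$ is a fair coin after averaging over $I_t$. The learner's loss is therefore close to $1/2$ per duel. Low regret forces the loss of $i^*$ to be at least about $1/2$ too.

**Step 3:** By (1), the expected loss of $i^*$ is $1/2-\kappa g_{\lambda_r}(i^*)/2$. Its average score is thus small, and Lemma 5.2 applies.

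### 5.2 Optimal Number of Rounds

**Theorem 5.2.** *Fix $\alpha,\beta,\varepsilon$ as in Theorem 5.1. For every $K\ge2$ and integer $r\ge1$, there is an $\varepsilon$-LDP protocol with the same accuracy guarantees that uses $O(K\log^{(r)}K)$ users and $O(r)$ rounds. The constants depend only on $\alpha,\beta,\varepsilon$.*

*Proof sketch.*

**Step 1:** Mixtures of challengers built from a constant number of arms suffice. One round can therefore find a plan with small scores on a sample of $K^{\Omega(1)}$ arms.

**Step 2:** That plan has small scores on all but a polynomially small fraction of the arms. We screen for the exceptions in $r$ rounds.

**Step 3:** We multiply the weights of the exceptions by a power of $K$ and repeat. No arm can be an exception often, so the average of a constant number of plans succeeds.

**Corollary 5.1.** *Let $\alpha\le1/10$ and $\beta\le1/16$. The bound of Theorem 5.1 is the worst-case sample complexity of proper selection with any factor $C\ge3$, and of improper selection with any $C\ge2$. For fixed $\alpha,\beta,\varepsilon$, achieving these factors with $O(K)$ users takes $\Theta(\log^*K)$ rounds.*

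*Proof.* The first claim combines Lemma 4.1 and Theorem 5.1. For the second, take $r=\log^*K$ in Theorem 5.2. Conversely, if $n=O(K)$, Lemma 4.2 gives $\log^{(R)}K=O(1)$, so $R\ge\log^*K-O(1)$. ∎

## 6 Conclusion

Locally private hypothesis selection admits the non-private approximation factors at the optimal private sample size. The protocol keeps every candidate as a constraint and learns the multipliers from single duels. For fixed accuracy, confidence and privacy, a linear number of users requires $\Theta(\log^*K)$ rounds.

The two upper bounds come from different protocols. Theorem 5.2 is optimal only in its dependence on $K$, and its round count grows with $1/\alpha$, whereas that of Pour et al. (2024) does not. We do not know whether one protocol can have the sample size of Theorem 5.1 and $O(\log^*K)$ rounds uniformly in $\alpha$. Our results also do not determine the one-round sample complexity, and we have not analyzed running time.

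## A Proof of Lower Bounds

Let $\mathcal X=\{-1,1\}^K$ and $\tau=5\alpha\le1/2$. The candidates are
$$q_j(x)=2^{-K}(1+\tau x_j),\qquad j\in[K].$$
Let $\mathbb P_j$ be the law of the transcript, including the public coins, when $p=q_j$. Let $\mathbb P_0$ be its law when $p$ is uniform.

Distinct candidates are at distance $\tau/2>2\alpha$. Hence the events $E_j=\{\mathrm{TV}(\hat q,q_j)\le\alpha\}$ are disjoint. Accuracy gives $\mathbb P_j(E_j)\ge1-\beta$.

Write $\mu_s=\mathbb E_0[X_s\mid\text{transcript}]\in[-1,1]^K$ for the posterior mean of the sample of user $s$. Note that $\mathbb E_0\mu_s=0$.

**Lemma A.1.** *Almost surely,*
$$\Lambda_j:=\frac{d\mathbb P_j}{d\mathbb P_0}=\prod_{s=1}^n(1+\tau\mu_{s,j}),\qquad\text{and}\qquad\|\mu_s\|_2^2\le6\bar\varepsilon\ \text{ for all }s.$$

*Proof.* Fix the public coins and a transcript of positive probability. Grouping messages by sender, its probability given the samples is a product $\prod_s\varphi_s(x_s)$. Under $\mathbb P_0$, the posterior of $X_s$ therefore has density $\phi_s=\varphi_s/\mathbb E\varphi_s(X)$ with respect to a uniform $X$. The likelihood ratio is $\prod_s\mathbb E[(1+\tau X_j)\phi_s(X)]$, which is the stated product.

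Privacy gives $e^{-\varepsilon}\le\phi_s\le e^\varepsilon$, so $\mathbb E[\phi_s\log\phi_s]\le\varepsilon$. For $\varepsilon\le1$ we also have
$$\mathbb E[\phi_s\log\phi_s]\le\mathbb E(\phi_s-1)^2\le(e^\varepsilon-1)^2\le3\varepsilon^2.$$
Apply the variational formula for relative entropy to $x\mapsto\langle\mu_s,x\rangle$, and use $\cosh y\le e^{y^2/2}$:
$$3\bar\varepsilon\ \ge\ \mathbb E[\phi_s\log\phi_s]\ \ge\ \|\mu_s\|_2^2-\log\mathbb E e^{\langle\mu_s,X\rangle}\ \ge\ \tfrac12\|\mu_s\|_2^2.\qquad∎$$

### A.1 Proof of Lemma 4.1

Since $-\log(1+y)\le-y+y^2$ for $|y|\le1/2$, Lemma A.1 gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\tau^2\sum_s\mathbb E_0\mu_{s,j}^2.\tag{2}$$
At least $K-1\ge K/2$ indices satisfy $\mathbb P_0(E_j^c)\ge1/2$. For each of them, data processing and $\mathbb P_j(E_j^c)\le\beta\le1/16$ give
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\ge\tfrac12\log(1/\beta)-\log2\ge\tfrac14\log(1/\beta).\tag{3}$$
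Summing over $j$ yields $\frac K8\log(1/\beta)\le6\tau^2n\bar\varepsilon$. This is the first term of the bound.

Using $|\mu_{s,j}|\le1$ in (2), together with (3), also gives $n\tau^2\ge\frac14\log(1/\beta)$.

Finally, some $j$ has $\mathbb P_0(E_j)\le1/K$. The ratio $\Lambda_j$ is a conditional expectation of $\prod_s(1+\tau X_{s,j})$, so $\mathbb E_0\Lambda_j^2\le(1+\tau^2)^n$. By Cauchy–Schwarz,
$$(15/16)^2\le\mathbb P_j(E_j)^2\le e^{n\tau^2}/K.$$
Thus $n\tau^2\ge\frac12\log K$. The three bounds together prove the lemma. ∎

### A.2 Proof of Lemma 4.2

Let $\mathcal H_r$ consist of the public coins and the first $r$ rounds. A user speaks once, so $\mu_s$ is determined by the preceding history and that user's message. Under $\mathbb P_0$ and given $\mathcal H_{r-1}$, the vectors $\mu_s$ of round $r$ are independent and have mean zero. Define
$$V_{j,r}=\tau^2\sum_{s\text{ in round }r}\mathbb E_0[\mu_{s,j}^2\mid\mathcal H_{r-1}],\qquad A=\max\{1,\,6\tau^2n\bar\varepsilon/K\}.$$
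Lemma A.1 gives $\sum_jV_{j,r}\le AK$. It also shows that the likelihood ratio $\Lambda_{j,r}$ of $\mathcal H_r$ satisfies
$$\mathbb E_0[\Lambda_{j,r}^2\mid\mathcal H_{r-1}]\le\Lambda_{j,r-1}^2\,e^{V_{j,r}}.$$

Set $\sigma_0=0$, $v_r=16^rAe^{\sigma_{r-1}}$ and $\sigma_r=\sigma_{r-1}+v_r$. Let $G_{j,r}$ be the event that $V_{j,r'}\le v_{r'}$ for all $r'\le r$. It is determined before round $r$, so induction gives $\mathbb E_0[\Lambda_{j,r}^2\mathbf 1_{G_{j,r}}]\le e^{\sigma_r}$. For any events $F_j$ determined by $\mathcal H_r$, Cauchy–Schwarz now gives
$$\frac1K\sum_j\mathbb P_j(F_j\cap G_{j,r})\le\Big(\frac{e^{\sigma_r}}K\sum_j\mathbb P_0(F_j)\Big)^{1/2}.\tag{4}$$

At most $AK/v_r$ indices have $V_{j,r}>v_r$. Applying (4) at time $r-1$ to these events yields
$$\frac1K\sum_j\mathbb P_j(G_{j,r-1}\setminus G_{j,r})\le4^{-r}.$$
Sum over $r$, and apply (4) at time $R$ to the disjoint events $E_j$. We obtain
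$$\frac{15}{16}\le\frac13+\sqrt{e^{\sigma_R}/K},\qquad\text{so}\qquad K\le4e^{\sigma_R}\le e^{2\sigma_R}.$$

For $r\ge1$ we have $\sigma_r\ge16^rA\ge16$, and hence
$$2\sigma_{r+1}\le34\,\sigma_re^{\sigma_r}\le e^{2\sigma_r}.$$
Since $2\sigma_1=32A$, it follows that $\log^{(R)}K\le32A$. If $A>1$, this is the claimed bound. If $A=1$, then $\log^{(R)}K\le32$ and the claim follows from Lemma 4.1. ∎

## B Proof of the Error Bound

### B.1 Proof of Lemma 5.1

Write $\lambda\{\cdot\}$ for the weight of the indices satisfying a condition. Let $0=\theta_0<\dots<\theta_N=1$ be the distinct subset sums of $\lambda$. For $1\le l\le N$, define
$$Q_l(x)=\min\big\{y:\lambda\{q_i(x)\le y\}\ge\theta_l\big\}.$$
Then $Q_1\le\dots\le Q_N=\max_{i:\lambda(i)>0}q_i$. At every $x$,
$$\lambda\{q_i<Q_l\}\le\theta_{l-1},\qquad\lambda\{q_i\le Q_l\}\ge\theta_l.$$

For $i\sim\lambda$, the quantile function of $q_i(x)$ equals $Q_l(x)$ on $(\theta_{l-1},\theta_l]$. Thus
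$$\sum_l(\theta_l-\theta_{l-1})Q_l=\sum_i\lambda(i)q_i,$$
so a weighted average of the integrals $\int Q_l$ equals $1$. With $Q_{N+1}=Q_N$, some $l\le N$ therefore satisfies $\int Q_l\le1\le\int Q_{l+1}$.

Let $m_\lambda$ be a convex combination of $Q_l$ and $Q_{l+1}$ with integral $1$, and put $\theta=\theta_l$. At every $x$,
$$\lambda\{q_i<m_\lambda\}\le\theta\le\lambda\{q_i\le m_\lambda\}.$$
Set $\rho=(\theta-\lambda\{q_i<m_\lambda\})/\lambda\{q_i=m_\lambda\}$, with $0/0=0$. Then $\rho\in[0,1]$ and $\sum_i\lambda(i)f_{\lambda,i}=\theta$.

By the form of the tests,
$$m_\lambda(f_{\lambda,i})-q_i(f_{\lambda,i})=\int(m_\lambda-q_i)_+=\mathrm{TV}(m_\lambda,q_i).$$
Subtracting $p(f_{\lambda,i})-q_i(f_{\lambda,i})\le B_i$ proves the bound on $g_\lambda(i)$. Finally, every density $m$ satisfies
$$\sum_i\lambda(i)\mathrm{TV}(m,q_i)\ge\theta-\sum_i\lambda(i)q_i(f_{\lambda,i}),$$
with equality at $m_\lambda$. ∎

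### B.2 Proof of Lemma 5.2

Convexity and Lemma 5.1 give $\mathrm{TV}(m_\pi,q_{i^*})\le\mathrm{OPT}+\alpha/2$. By its definition, $\hat q_\pi$ is at most this far from $m_\pi$. The triangle inequality along $p,\,q_{i^*},\,m_\pi,\,\hat q_\pi$ gives both claims. ∎

### B.3 Proof of Theorem 5.1

Privacy was checked after (1). Put $L=\log(6/\beta)$ and
$$R=\left\lceil\frac{48^2\log K}{\kappa^2\alpha^2}\right\rceil,\qquad n_0=\frac{120^2KL}{b\kappa^2\alpha^2}+\frac{36L}{\alpha^2},\qquad u=\lceil n_0/R\rceil.$$
The number of users is $n=Ru\le n_0+R$. This has the stated order, since $R$ is absorbed by the first term of the bound when $\varepsilon\le1$ and by the second when $\varepsilon>1$.

There are $M=ub$ duels per round and $T=nb\ge KL$ duels in total. Set
$$\Gamma=\sqrt{KTL},\qquad\gamma=\frac L\Gamma,\qquad\eta_1=\frac1{\sqrt T},\qquad\eta_2=\sqrt{\frac{\log K}{MT}}.$$
Then $1\le L\le\Gamma\le T$ and $\gamma KT=L/\gamma=\Gamma$.

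**Step 1: Regret on the estimates.** We use the standard inequality for follow-the-regularized-leader (Lattimore and Szepesvári, 2020, Theorem 28.5). With $D_\Psi$ the Bregman divergence of $\Psi$, it states that
$$\sum_r\langle\lambda_r-e_{i^*},\hat\ell_r\rangle\le\Psi(e_{i^*})-\Psi(\lambda_1)+\sum_r\Big(\langle\lambda_r-\lambda_{r+1},\hat\ell_r\rangle-D_\Psi(\lambda_{r+1},\lambda_r)\Big).$$
The first difference on the right is at most $2\sqrt K/\eta_1+(\log K)/\eta_2$.

Write $\Psi(\lambda)=\sum_i\psi(\lambda(i))$. All iterates have full support because $\psi'(0^+)=-\infty$. The function
$$\psi''(y)=\frac1{2\eta_1y^{3/2}}+\frac1{\eta_2y}$$
is decreasing. Consider the contribution of coordinate $i$ to the $r$-th summand. It is nonpositive if $\lambda_{r+1}(i)\ge\lambda_r(i)$, because $\hat\ell_r\ge0$. Otherwise, Taylor's theorem bounds it by
$$\frac{\hat\ell_r(i)^2}{2\psi''(\lambda_r(i))}\le\hat\ell_r(i)^2\min\Big\{\eta_1\lambda_r(i)^{3/2},\ \frac{\eta_2\lambda_r(i)}2\Big\}.$$

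For a duel $t$ in round $r$, let $w_t=1/(\lambda_r(I_t)+\gamma)$. Let $N_t$ count the earlier duels of that round with the same arm. Then
$$\hat\ell_r(i)^2\le\sum_{t\text{ in round }r:\,I_t=i}(1+2N_t)w_t^2.$$
Use the first entry of the minimum for the term $1$ and the second for the term $2N_t$. Since $\lambda_r(I_t)w_t\le1$,
$$\sum_r\langle\lambda_r-e_{i^*},\hat\ell_r\rangle\le\frac{2\sqrt K}{\eta_1}+\frac{\log K}{\eta_2}+\eta_1\sum_t\sqrt{w_t}+\eta_2\sum_tN_tw_t.\tag{5}$$

Until Step 3, condition on all samples and reveal the duels one at a time. If $Z_t\in[0,z]$ is adapted and has conditional mean at most $\bar z$, then $\mathbb E[e^{Z_t/z}\mid\text{past}]\le e^{2\bar z/z}$. By Markov's inequality,
$$\sum_tZ_t\le2T\bar z+zL\quad\text{with probability at least }1-e^{-L}.\tag{6}$$
We apply this to three sequences:

| $Z_t$ | $\bar z$ | $z$ |
|---|---|---|
| $\sqrt{w_t}$ | $\sqrt K$ | $\gamma^{-1/2}$ |
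| $N_tw_t$ | $M$ | $M/\gamma$ |
| $w_t$ | $K$ | $1/\gamma$ |

For the middle row, the conditional mean is at most the number of earlier duels in the round. The resulting bounds are
$$\eta_1\sum_t\sqrt{w_t}\le3\Gamma,\qquad\sum_tN_tw_t\le3MT,\qquad\gamma\sum_tw_t\le3\Gamma.$$
Substituting the first two into (5) gives
$$\sum_r\langle\lambda_r-e_{i^*},\hat\ell_r\rangle\le5\Gamma+4\sqrt{MT\log K}.\tag{7}$$

**Step 2: From estimates to losses.** Let $\ell_t(i)$ be the Bernoulli parameter in (1) for arm $i$, the current multipliers $\lambda_r$, and the user judging duel $t$. Lemma 5.1 gives $\langle\lambda_r,\ell_t\rangle=1/2$. Thus each $o_t$ is a fair coin given the past.

By Hoeffding's inequality, $\sum_to_t\ge T/2-\Gamma$ with probability at least $1-e^{-L}$. Hence
$$\sum_r\langle\lambda_r,\hat\ell_r\rangle=\sum_to_t(1-\gamma w_t)\ge T/2-4\Gamma.\tag{8}$$

Next we use the argument of Neu (2015). Put $y_t=\gamma o_t\mathbf 1\{I_t=i^*\}/\lambda_r(i^*)$. The contribution of duel $t$ to $\gamma\hat\ell_r(i^*)$ is $y_t/(1+y_t)\le\log(1+y_t)$. Also,
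$$\mathbb E[1+y_t\mid\text{past}]=1+\gamma\ell_t(i^*)\le e^{\gamma\ell_t(i^*)}.$$
By Markov's inequality, with probability at least $1-e^{-L}$,
$$\sum_r\hat\ell_r(i^*)\le\sum_t\ell_t(i^*)+\Gamma.\tag{9}$$
Combining (7), (8) and (9),
$$\sum_t\big(\tfrac12-\ell_t(i^*)\big)\le10\Gamma+4\sqrt{MT\log K}.\tag{10}$$

**Step 3: From losses to scores.** Remove the conditioning on the samples. For user $s$ in round $r$, let
$$Y_s=m_{\lambda_r}(f_{\lambda_r,i^*})-f_{\lambda_r,i^*}(X_s).$$
The left side of (10) equals $\frac{\kappa b}2\sum_sY_s$. Given everything before user $s$, the variable $Y_s$ has mean $g_{\lambda_r}(i^*)$ and lies in an interval of length $1$. By the Azuma–Hoeffding inequality, $n\,g_\pi(i^*)\le\sum_sY_s+\sqrt{nL}$ with probability at least $1-e^{-L}$.

We have used six events, each failing with probability at most $\beta/6$. When all of them hold,
$$g_\pi(i^*)\le\frac{20}\kappa\sqrt{\frac{KL}{nb}}+\frac8\kappa\sqrt{\frac{\log K}R}+\sqrt{\frac Ln}.$$
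Each term is at most $\alpha/6$ by the choice of $R$ and $n_0$. Lemma 5.2 completes the proof. ∎

## C Proof of the Round Bound

In this appendix, constants may depend on $\alpha,\beta,\varepsilon$. We may assume that $K$ exceeds such a constant, since Theorem 5.1 covers bounded $K$. Put $a=\alpha/14$.

To estimate $g_\pi(i)$, draw $\lambda\sim\pi$ and have a new user judge $(\lambda,i)$. By (1), $(1-2o)/\kappa$ is a bounded unbiased estimate. Thus $O(\log(2/\delta))$ users in one round estimate $g_\pi(i)$ within $a$, with failure probability $\delta$.

### C.1 Short Plans

Identify a tuple of $d$ arms with its empirical distribution in $\Delta^K$. A plan is *short* if it is uniform on a list of $J=\lceil2\log(2K)/a^2\rceil$ such tuples.

**Lemma C.1.** *There is a $d$, depending only on $a$, such that every nonempty $S\subseteq[K]$ has a short plan $\pi$, made of tuples from $S$, with $g_\pi(i)\le2a$ for all $i\in S$.*

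*Proof.* Fix a distribution $\nu$ on $S$. Draw $i_1,\dots,i_d$ independently from $\nu$, and let $\hat\nu$ be their empirical distribution. Define
$$D(x)=\sup_y\big|\nu\{q_i(x)\le y\}-\hat\nu\{q_i(x)\le y\}\big|.$$
By taking left limits, $D(x)$ also bounds the difference for strict inequalities. We can write
$$f_{\hat\nu,i}=(1-\rho)\mathbf 1\{q_i<m_{\hat\nu}\}+\rho\,\mathbf 1\{q_i\le m_{\hat\nu}\}.$$
Lemma 5.1 therefore gives $|\sum_i\nu(i)f_{\hat\nu,i}-\theta|\le D$ pointwise. Consequently,
$$\langle\nu,g_{\hat\nu}\rangle\le m_{\hat\nu}(D)+p(D).$$

For each $x$, the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that $\mathbb P(D(x)>t)\le2e^{-2dt^2}$. Resampling one index changes $D(x)$ by at most $1/d$. Hence, for each $l$,
$$\mathbb P\big(D(x)>t+1/d\mid i_l\big)\le2e^{-2dt^2}.$$
Now use $D\le t+1/d+\mathbf 1\{D>t+1/d\}$, and bound $m_{\hat\nu}\le\sum_lq_{i_l}$ in the integral of the indicator. This gives
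$$\mathbb E\langle\nu,g_{\hat\nu}\rangle\le2(t+1/d)+2(d+1)e^{-2dt^2}.$$
With $t=\sqrt{(\log d)/d}$, the right side tends to zero as $d$ grows. Choose $d$ so that it is at most $a$.

This bound holds for every $\nu$. By the minimax theorem for the finite game with rows $S^d$ and columns $S$, some distribution on tuples has expected score at most $a$ at every $i\in S$.

Following Lipton and Young (1994), draw $J$ tuples from that distribution. By Hoeffding's inequality, the average score of a given arm exceeds $2a$ with probability at most $e^{-Ja^2/2}\le1/(2K)$. Some list therefore works for all of $S$. ∎

### C.2 Proof of Theorem 5.2

Set
$$c=\frac1{2d+4},\qquad h=\lceil K^{2c}\rceil,\qquad H=\left\lceil\frac2{ca}\right\rceil,\qquad\delta=\frac\beta{3H}.$$
Define
$$z_1=\min\{8\log^{(r)}K,\,2\log K\},\qquad z_{j+1}=\min\{e^{z_j/2},\,2\log K\},$$
and stop at the first index $j_0$ with $z_{j_0}=2\log K$. For $z\ge8$ we have $e^{z/2}/4\ge e^{z/4}$. So $z_j/4\ge\log^{(r-j+1)}K$ until the cap is reached, which gives $j_0\le r$.

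> **Algorithm 2: Private Duels in Few Rounds**
>
> Start with weights $W(i)=1$ for all arms. Repeat $H$ times:
>
> 1. **Solve.** Draw $h$ arms independently in proportion to $W$, and $h$ more uniformly. Let $S$ be the set drawn. In one round, estimate $g_\lambda(i)$ within $a$ for every $\lambda\in S^d$ and $i\in S$, each with failure probability $K^{-2}$. Choose a short plan $\pi$ from these tuples whose estimated scores on $S$ are at most $3a$.
> 2. **Screen.** Start with $V=[K]$. For $j=1,\dots,j_0$, use one round to estimate $g_\pi(i)$ within $a$ for each $i\in V$, with failure probability $\delta e^{-z_j}$. Keep in $V$ only the arms whose estimates exceed $5a$.
> 3. **Reweight.** Multiply $W(i)$ by $K^c$ for every $i\in V$.
>
> **Output:** $m_{\bar\pi}$ and $\hat q_{\bar\pi}$, where $\bar\pi$ is the average of the $H$ plans.

The protocol stops with an arbitrary output if a Solve step finds no plan. It also stops if it would exceed $C_0K\log^{(r)}K$ users, for a constant $C_0$ chosen below. Each user judges one duel, so the protocol is $\varepsilon$-LDP. It has at most $H(r+1)=O(r)$ rounds. We first analyze it without the cap on users.

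**Step 1: Solving.** A Solve step uses $O((2h)^{d+1}\log K)=o(K)$ users, and all its estimates are accurate with probability $1-o(1)$. In that case Lemma C.1 guarantees that a plan is found, and its true scores on $S$ are at most $4a$.

For a short plan $\pi$, let $U_\pi=\{i:g_\pi(i)>4a\}$. Suppose $U_\pi$ has mass above $K^{-c}$ under the normalized weights or under the uniform distribution. Then $S$ misses it with probability at most $e^{-K^c}$.

There are at most $K^{dJ}=e^{O(\log^2K)}$ short plans, and $S$ misses $U_\pi$ for the chosen one. By a union bound, with probability $1-o(1)$ a plan is found and satisfies
$$W(U_\pi)\le K^{-c}\,W([K]),\qquad|U_\pi|\le K^{1-c}.\tag{11}$$
Call such a Solve step *successful*.

**Step 2: Screening.** Condition on a successful Solve step. Stage $j$ uses $O(z_j)$ users per remaining arm. An arm outside $U_\pi$ survives stage $j$ with probability at most $e^{-z_j}$. The expected number of users spent on such arms is therefore
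$$O\Big(Kz_1+K\sum_{j<j_0}e^{-z_j}z_{j+1}\Big)=O\Big(Kz_1+K\sum_{j<j_0}e^{-z_j/2}\Big)=O(K\log^{(r)}K).$$
By (11), the arms in $U_\pi$ use $O(K^{1-c}\log^2K)=o(K)$ users.

The last stage has $e^{-z_{j_0}}=K^{-2}$, so the final set satisfies $V\subseteq U_\pi$ with probability at least $1-1/K$. If $g_\pi(i^*)>6a$, then $i^*$ belongs to the final $V$ except with probability $\delta\sum_je^{-z_j}\le\delta$.

The expected number of users spent up to the first unsuccessful Solve step, or up to the end if there is none, is $O(K\log^{(r)}K)$. By Markov's inequality, we can choose $C_0$ so that this number exceeds the cap with probability at most $\beta/3$. Over all $H$ repetitions, the failure probabilities sum to at most $\beta/3+H\delta+o(1)\le\beta$.

**Step 3: Reweighting.** Suppose none of these failures occurs. By (11) and $V\subseteq U_\pi$, each repetition at most doubles the total weight. The final total is at most $2^HK\le K^2$.

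The weight of $i^*$ is therefore multiplied by $K^c$ at most $2/c\le aH$ times. In those repetitions its score is at most $1$, and in all others it is at most $6a$. Hence
$$g_{\bar\pi}(i^*)\le7a=\alpha/2,$$
and Lemma 5.2 gives both accuracy guarantees. ∎
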